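\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathbb M}
\newcommand{\x}{\mathcal X}
\newcommand{\f}{\mathcal F}
\newcommand{\h}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Env}{Env}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{example}{Example}

\title{On MMD-based losses without spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

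\begin{document}
\maketitle

\begin{abstract}
We ask whether a loss for generative models can be as easy to descend as the Wasserstein distance and as easy to estimate as a Maximum Mean Discrepancy (MMD). Targets are arbitrary distributions on a compact convex set, and the model may be changed in any way that moves its mass only a short distance.
We construct, on the cube in every dimension, a bounded Lipschitz characteristic kernel whose MMD has no spurious local minimum for any target.
We then show that every loss defined by Lipschitz critics is within a factor $1+\varepsilon$ of a loss that can always be decreased at a dimension-free rate, and whose estimation error is of the same order up to an added $O(1/(\varepsilon\sqrt n))$. The exponent in the descent rate is optimal in this generality.
Finally, if one-way functions exist, no loss on the cube can both be estimated and guide training in time polynomial in the dimension and the inverse accuracy, even if training need only match first and second moments.
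\end{abstract}

\section{Introduction}

An implicit generative model, such as a GAN \cite{gans}, is fitted by moving a model distribution $\QQ$ in small steps that decrease a loss $\D(\PP,\QQ)$, where the target $\PP$ is known only through samples. The loss therefore has two jobs. Some small step should decrease it whenever $\QQ\ne\PP$, and a sample of moderate size should determine its value.

The two standard choices divide these jobs between them. The Wasserstein distance \cite{wgan} decreases as mass slides along an optimal transport plan, but estimating it takes a number of samples exponential in the dimension \cite{arora,weed}. The MMD of a bounded kernel is estimated at rate $n^{-1/2}$ in any dimension \cite{gretton}, but may trap the model far from the target. Bottou et al.\ \cite{bottou} related this difference to the geodesics of the two distances. Arbel, Sutherland, Bi\'nkowski and Gretton \cite{arbel} introduced intermediate losses by regularizing the gradient of an MMD critic, and raised the question of their geometry. Their Lipschitz MMD behaved very well on a toy problem, but they found it too hard to compute.

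Later work has given guarantees for particular losses, each with a substantial restriction. The MMD of the Coulomb kernel has no spurious local minima \cite{boufadene}, and its gradient flow on the torus converges globally between bounded densities \cite{chizat}. For $d\ge2$, however, this kernel is unbounded, and an empirical measure is infinitely far from a bounded density. For smoother Sobolev kernels, \cite{chizat} proves local convergence; energy kernels are studied in \cite{rosenzweig}. The global guarantees for MMD flow \cite{mmdflow} and its regularized versions \cite{drmmd,srmmd} assume conditions along the trajectory. The landscape results of \cite{logarajah} allow any compactly supported target, but are one-dimensional. To our knowledge, no bounded continuous characteristic kernel was known to be free of spurious local minima for all targets in arbitrary dimension.

In this paper we give three answers to the question of whether one loss can do both jobs.
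First, \emph{an ordinary MMD can}: on $[0,1]^d$ there is an explicit bounded Lipschitz kernel for which the target is always the only local minimum (Theorem~\ref{thm:wire}). This kernel is not smooth, and the result comes without a rate.
Second, \emph{dimension-free rates are possible}. A small change to the Lipschitz MMD removes the spurious local minima from any loss with Lipschitz critics, including losses with learned kernels, while altering its values by an arbitrarily small factor (Theorem~\ref{thm:env}).
Third, \emph{the remaining obstacle is computation}. If one-way functions exist, a loss that guides training towards every target on the cube in polynomial time cannot be estimated in polynomial time (Theorem~\ref{thm:hard}). This limits what can be achieved in the search, posed in \cite{drmmd}, for a tractable sample-based loss with global convergence.

Our positive results concern a model that is free to move in the space of distributions. A fixed generator architecture may have further local minima of its own.

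Section~\ref{sec:setup} defines local minima and shows how they arise. Section~\ref{sec:new} introduces the two discrepancies, and Section~\ref{sec:comp} treats computation.

\section{Learning implicit generative models by local descent}\label{sec:setup}

Let $\x\subset\R^d$ be compact and convex, with diameter $\Delta>0$. We write $\QQ f$ for $\E_{X\sim\QQ}f(X)$, and $\hat\QQ_n$ for the empirical measure of $n$ independent draws from $\QQ$. A class $\f$ of critics defines the integral probability metric (IPM)
\[
  \D_\f(\PP,\QQ)=\sup_{f\in\f}\,\lvert\QQ f-\PP f\rvert .
\]
The 1-Lipschitz functions give the Wasserstein distance $\W$. The unit ball of the reproducing kernel Hilbert space $\h_k$ gives $\MMD_k$, which is the $\h_k$-norm of the \emph{witness}
\[
  f(x)=\E_{Y\sim\QQ}k(x,Y)-\E_{X\sim\PP}k(x,X).
\]
The kernel is \emph{characteristic} if $\MMD_k$ vanishes only when $\PP=\QQ$. Its \emph{embedding} is the map $x\mapsto k(x,\cdot)\in\h_k$.

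We call $\QQ'$ an \emph{$r$-move} of $\QQ$ if there are $X\sim\QQ$ and $X'\sim\QQ'$ in $\x$ with $\norm{X-X'}\le r$ almost surely. Perturbing a generator by at most $r$ in the supremum norm produces an $r$-move. Conversely, every $r$-move arises in this way if the generator is unrestricted and has a spare latent coordinate. We say that $\QQ$ is a \emph{local minimum} of $\D(\PP,\cdot)$ if, for some $r>0$, no $r$-move decreases the loss. It is \emph{spurious} if $\D(\PP,\QQ)>0$.

This is local minimality in the $\infty$-Wasserstein distance, as in \cite{balague}. It is implied by local minimality in any $p$-Wasserstein distance, so ruling it out rules out those as well. The following consequence is standard.

\begin{prop}\label{prop:pointwise}
Let $k$ be continuous, and suppose that no $r$-move of $\QQ$ decreases $\MMD_k(\PP,\cdot)$. Then the witness satisfies $f(y)\ge f(x)$ for all $x\in\supp\QQ$ and $y\in\x$ with $\norm{y-x}<r$.
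\end{prop}
\begin{proof}
Otherwise, sending the mass in a small neighborhood of $x$ to $y$ gives an $r$-move $\QQ'$ with $\QQ'f<\QQ f$. Each $(1-t)\QQ+t\QQ'$ is also an $r$-move, and the derivative of $\MMD_k^2$ along this path at $t=0$ is $2(\QQ'f-\QQ f)<0$.
\end{proof}

Lipschitz critics make a loss continuous in the weak topology \cite[Proposition 2]{arbel}, but they do not prevent traps.

\begin{example}\label{ex:trap}
Let $\x=[0,1]$, $\phi(x)=\min(x,\frac32-x)$, $k(x,y)=\phi(x)\phi(y)$ and $\PP=\delta_0$. Then $\MMD_k(\PP,\QQ)=\QQ\phi$. At $\QQ=\delta_1$ the loss is $\frac12$, and no $\frac14$-move decreases it.
\end{example}

\section{New discrepancies without spurious local minima}\label{sec:new}

We first design a kernel that never creates a trap, and then show how to remove the traps from a given loss. Proofs for this section and the next are in Appendix~\ref{app:proofs}.

\subsection{Wire Maximum Mean Discrepancy}\label{sec:wire}

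The Coulomb kernel avoids traps because it is the Green's function of Brownian motion, and so obeys a maximum principle. It is unbounded because Brownian motion does not hit points. We use instead a walk on a dense network of one-dimensional wires. Its Green's functions are bounded, and the network can be chosen so that they are Lipschitz in the ambient space.

Let $\x=[0,1]^d$. The \emph{level} $\ell(t)$ of a dyadic rational $t\in(0,1]$ is the least $j\ge0$ for which $2^jt$ is an integer, and $\ell(0)=-1$. Put $V_J=\x\cap2^{-J}\mathbb Z^d$ and $V=\bigcup_{J\ge0}V_J$. For $v\in V\setminus\{0\}$, let $\ell(v)=\max_i\ell(v_i)$, and let $i(v)$ be the largest index attaining this maximum.

With $h=2^{-J}$, the \emph{walk on $V_J$} always moves its finest coordinate. From $v\ne0$ it steps to $v+he_{i(v)}$ or to $v-he_{i(v)}$, with probability $\frac12$ each. A step that would leave the cube, which is possible only at a corner, is replaced by staying put. The origin is absorbing. It is reached almost surely, since downward steps lead to it from every state.

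For $v\in V\setminus\{0\}$ and $J\ge\ell(v)$, define
\begin{equation}\label{eq:feature}
  \phi_v(u)=\tfrac h2\,\E\big[\text{number of visits to $v$ by the walk on $V_J$ started at $u$}\big],\qquad u\in V_J,
\end{equation}
and extend $\phi_v$ to $\x$ by multilinear interpolation in each grid cell. Lemmas~\ref{lem:consistent} and~\ref{lem:wires} show that $\phi_v$ does not depend on $J$ and takes values in $[0,1]$. The \emph{wire kernel} is
\begin{equation}\label{eq:wire}
  k(x,y)=\sum_{v\in V\setminus\{0\}}w_v\,\phi_v(x)\phi_v(y),
  \qquad\text{where } w_v>0 \text{ and } d\sum_v4^{\ell(v)}w_v\le1 .
\end{equation}
For instance, one may take $w_v=d^{-1}2^{-(d+3)(\ell(v)+1)}$.

\begin{theorem}\label{thm:wire}
For every $d\ge1$, the wire kernel on $[0,1]^d$ is characteristic, is bounded by $1$, and has a 1-Lipschitz embedding. For every distribution $\PP$ on $[0,1]^d$, the only local minimum of $\MMD_k(\PP,\cdot)$ is $\PP$.
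\end{theorem}

The target may be discrete, singular or disconnected, and the kernel does not depend on it. Since $k\le1$, we also have $\E\MMD_k(\PP,\hat\PP_n)\le n^{-1/2}$. Compactness gives a version for finitely many particles that is uniform over targets.

\begin{cor}\label{cor:particles}
For the wire kernel and any $r,\varepsilon>0$, there is a $\delta>0$ with the following property. Let $\PP$ be any distribution, and let $\QQ$ consist of $N\ge\delta^{-2}$ equally weighted particles, with $\MMD_k(\PP,\QQ)\ge\varepsilon$. Then the MMD can be decreased by $\delta$ by moving each particle a distance at most $r$.
\end{cor}

We have no useful bound on $\delta$. Most weights in \eqref{eq:wire} are exponentially small in $d$, and the kernel takes no account of which features of the data matter. The next construction addresses both points.

\subsection{Envelope Maximum Mean Discrepancy}\label{sec:env}

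Let $\f$ be any class of 1-Lipschitz functions on a compact convex $\x$. After rescaling, this covers every IPM bounded by a multiple of $\W$. Examples from \cite{arbel} are the Optimized MMD with uniformly Lipschitz embeddings, the Optimized Lipschitz MMD, and, for a fixed penalty measure, the Optimized Scaled MMD under the hypotheses of their Theorem~1. For $\gamma>0$, define the \emph{envelope loss}
\begin{equation}\label{eq:env}
  \Env_{\f,\gamma}(\PP,\QQ)=\min_{\MM}\ \max\big\{\gamma\W(\QQ,\MM),\ \D_\f(\PP,\MM)\big\},
\end{equation}
where $\MM$ ranges over probability measures on $\x$. The minimum is attained, by weak compactness. The name comes from the form of the critic.

\begin{prop}\label{prop:dual}
Let $f^c(x)=\min_{z\in\x}\{f(z)+c\norm{x-z}\}$ be the largest $c$-Lipschitz function below $f$. If $\f$ is the unit ball of $\h_k$, then
\[
  \Env_{\f,\gamma}(\PP,\QQ)=\sup\big\{\QQ f^c-\PP f:\ c\ge0,\ c/\gamma+\norm f_{\h_k}\le1\big\}.
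\]
\end{prop}

Requiring $c=\norm f_\lip$ would give $f^c=f$. Up to a factor between $\gamma/\sqrt2$ and $\gamma$, the supremum would then be the Lipschitz MMD of \cite{arbel}, whose constraint is $\norm f_\lip^2+\gamma^2\norm f_{\h_k}^2\le1$. The envelope loss also admits steeper critics, and shows the generator their Lipschitz envelope.

Write $\rho_n=\sup_\MM\E\D_\f(\MM,\hat\MM_n)$ for the estimation error of the original loss. For an MMD with a 1-Lipschitz embedding, $\rho_n\le\Delta/\sqrt n$.

\begin{theorem}\label{thm:env}
Let $\f$ be a class of 1-Lipschitz functions on a compact convex set of diameter $\Delta$, and write $\Env=\Env_{\f,\gamma}$. For all $\PP$ and $\QQ$:
\begin{enumerate}[label=(\roman*)]
\item $\Env(\PP,\QQ)\le\D_\f(\PP,\QQ)\le(1+1/\gamma)\Env(\PP,\QQ)$;
\item $\E\lvert\Env(\hat\PP_n,\hat\QQ_n)-\Env(\PP,\QQ)\rvert\le2\rho_n+\gamma\Delta/\sqrt n$;
\item for every $r\in(0,\Delta]$ there is an $r$-move $\QQ'$ of $\QQ$ with
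\[
  \Env(\PP,\QQ')\le\Env(\PP,\QQ)-\frac{r}{(1+\gamma)\Delta^2}\Env(\PP,\QQ)^2 .
\]
\end{enumerate}
In particular, $\Env$ has no spurious local minima. From any starting point, $T$ such moves bring it below $(1+\gamma)\Delta^2/(rT)$.
\end{theorem}

In Example~\ref{ex:trap} with $\gamma=1$, the optimal intermediate measure is $\MM=\frac13\delta_0+\frac23\delta_1$. A third of the mass is credited for approaching the origin even while it climbs the barrier in $\phi$. The model's freedom to split its mass is essential here.

\paragraph{Relation to other hybrid losses}
Infimal convolution is a familiar way to combine discrepancies \cite{farnia,chu}, and \eqref{eq:env} is closest to optimal transport with MMD penalties on the marginals \cite{manupriya}. Two details are responsible for (iii). Because $\MM$ is a probability measure, the transport starts from mass that the model really has. Because the costs are combined by a maximum, some transport takes place whenever the loss is positive. With a sum and $\gamma\ge1$, the choice $\MM=\QQ$ would be optimal and we would recover $\D_\f$.

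\paragraph{Optimality of the rate}
For $\W$ itself, an $r$-move gains $r\W/\Delta$, so descent converges geometrically. The square in (iii) is the price of the $n^{-1/2}$ estimation rate.

\begin{prop}\label{prop:sharp}
There are kernels $k_d$ on the unit balls of $\R^d$, with 1-Lipschitz embeddings, for which the following holds. Let $A,c,\theta>0$ and $r\in(0,\frac1{16}]$ be independent of $d$. Suppose that losses $\D_d\ge\MMD_{k_d}$ satisfy $\E\D_d(\PP,\hat\PP_n)\le A/\sqrt n$ for all $\PP$ and $n$. Suppose also that, for all $\PP$ and $\QQ$, some $r$-move decreases $\D_d(\PP,\QQ)$ by at least $c\,r\,\D_d(\PP,\QQ)^\theta$. Then $\theta\ge2$.
\end{prop}

\section{Computational limits}\label{sec:comp}

Like the Lipschitz MMD, the envelope loss involves an optimization over the input space. We now show that no redesign can remove this difficulty.

Let $\x=[0,1]^d$, and let $\D$ be any family of real-valued losses, one for each $d$. Algorithms are randomized, and represent models as finitely supported distributions on $\x$ with rational atoms and weights. Consider two properties, each required for all targets $\PP$.
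\begin{enumerate}[label=(\textbf{\Alph*})]
\item\label{as:est} \emph{Efficient estimation.} Given $\QQ$, a tolerance $\tau$ and independent samples from $\PP$, an algorithm returns $\D(\PP,\QQ)$ to within $\tau$ with probability at least $\frac23$. Its running time is polynomial in $d$, $1/\tau$ and the description length of $\QQ$.
\item\label{as:train} \emph{Efficient training.} There are a polynomial $p$ and an algorithm running in time $p(d,1/\varepsilon)$ with the following guarantee. Given $\varepsilon$ and oracle access to any function uniformly within $1/p(d,1/\varepsilon)$ of $\D(\PP,\cdot)$, it returns with probability at least $\frac23$ a model whose first and second moments are all within $\varepsilon$ of those of $\PP$.
\end{enumerate}
Property~\ref{as:train} asks only that the values of the loss be informative enough to fit two moments. It allows any optimization method that sees the target through those values, local or not. The envelope loss has this property.

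\begin{prop}\label{prop:train}
For each $d$, let $\f$ be a class of 1-Lipschitz functions on $[0,1]^d$ with $\rho_n\le\mathrm{poly}(d)/\sqrt n$. With an oracle for $\Env_{\f,1}$ as in \ref{as:train}, an algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ finds $\QQ$ with $\D_\f(\PP,\QQ)\le\varepsilon$, with probability at least $\frac23$. In particular, \ref{as:train} holds if $\f$ contains the functions $x_i$ and $x_ix_j/2$.
\end{prop}

For these classes, polynomially many samples suffice for the estimation in \ref{as:est}, because replacing $\PP$ by $\hat\PP_n$ changes \eqref{eq:env} by at most $\D_\f(\PP,\hat\PP_n)$. Only the running time is missing.

\begin{theorem}\label{thm:hard}
If one-way functions exist, then no family of losses on $[0,1]^d$ satisfies both \ref{as:est} and \ref{as:train}. This remains true if both are required only for targets supported on $\{0,1\}^d$.
\end{theorem}

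The theorem makes no structural assumption on the loss. It covers critic classes that depend on the target, such as those of the Gradient-Constrained and Scaled MMDs, and losses that are not defined by critics at all. The hard targets are built from digital signatures, an idea due to work on private synthetic data \cite{dwork,ullman}. We need no privacy assumption. An estimate of a population quantity can be made independent of the sample, with high probability, by the randomized rounding of \cite{impagliazzo}. A trainer then has no way to copy its data, and must forge a signature.

\section{Conclusion}

Freedom from spurious local minima is compatible with the sample complexity of the MMD, in every dimension and for every target on the cube. A single fixed kernel achieves this qualitatively. Any loss with Lipschitz critics achieves it at a dimension-free rate after a small modification. If one-way functions exist, however, polynomial-time guarantees for both estimation and training require assumptions on the target.

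Two questions remain. We do not know whether the wire MMD has a polynomial descent rate in fixed dimension. We also do not know whether the guarantees of Theorem~\ref{thm:env} can be obtained with an IPM, since the envelope loss evaluates different functions under $\PP$ and $\QQ$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Properties of the wire kernel}

Let $T_J$ be the transition matrix of the walk on $V_J$, and let $A_J=\frac2h(I-T_J)$. For $u\ne0$ and $i=i(u)$,
\[
  A_Jg(u)=\begin{cases}
    \big(2g(u)-g(u+he_i)-g(u-he_i)\big)/h & \text{if } u_i<1,\\
    \big(g(u)-g(u-he_i)\big)/h & \text{if } u_i=1 .
  \end{cases}
\]
The walk is absorbed almost surely, so \eqref{eq:feature} is the unique solution of
\begin{equation}\label{eq:green}
  \phi_v(0)=0,\qquad A_J\phi_v(u)=\mathbf 1\{u=v\}\quad\text{for } u\in V_J\setminus\{0\}.
\end{equation}
Let $\mathcal M_J$ be the space of continuous functions that are multilinear on each cell of the grid $V_J$.

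\begin{lem}\label{lem:consistent}
The function $\phi_v$ does not depend on $J\ge\ell(v)$. The constant $1$ and the functions $\phi_v$, $v\in V_J\setminus\{0\}$, form a basis of $\mathcal M_J$.
\end{lem}
\begin{proof}
Let $g\in\mathcal M_J\subset\mathcal M_{J+1}$. For $u\in V_J\setminus\{0\}$, the numbers $A_Jg(u)$ and $A_{J+1}g(u)$ are the same combination of one-sided slopes of $g$ at $u$. For $u\in V_{J+1}\setminus V_J$, the coordinate $i(u)$ has level $J+1$. Thus $g$ is affine between the two points to which the walk can step from $u$, and $A_{J+1}g(u)=0$. A solution of \eqref{eq:green} at level $J$ is therefore a solution at level $J+1$. The second claim follows from \eqref{eq:green} and $\dim\mathcal M_J=\lvert V_J\rvert$.
\end{proof}

We next describe the wires. Fix $v\in V\setminus\{0\}$, let $i=i(v)$, and let $v(t)$ be $v$ with its $i$th coordinate replaced by $t\in[0,1]$. Call a dyadic $t$ \emph{exceptional} if $v(t)=0$ or $i(v(t))\ne i$. By the definition of $i(\cdot)$, the exceptional $t$ are those whose level is at most some threshold, which lies between $-1$ and $\ell(v)-1$. They are finite in number, and include $0$. Remove the corresponding points from the segment $\{v(t)\}$. The \emph{wire} of $v$ is the remaining component that contains $v$.

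All dyadic points on a wire have that same wire, so the wires partition $V\setminus\{0\}$. We identify a wire $e$ with its interval of values of $t$. There are two kinds, and we record the Green's function $g_e$ of each.
\begin{itemize}
\item An open interval $(\alpha,\beta)$. Its \emph{exits} are $\alpha$ and $\beta$, and
$g_e(t,v)=(\min(t,v)-\alpha)(\beta-\max(t,v))/(\beta-\alpha)$.
\item An edge $(0,1]$ of the cube. Its only exit is $t=0$, and $g_e(t,v)=\min(t,v)$.
\end{itemize}
The \emph{rank} of $e$ is the minimum of $\sum_l\ell(u_l)$ over $u\in e\cap V$. It is an integer and is at least $-d$. An exit has a smaller sum of levels than any dyadic point of $e$, so it is the origin or lies on a wire of smaller rank. The walk can leave $e$ only through an exit, and therefore never returns to $e$.

\begin{lem}\label{lem:wires}
Let $e$ be a wire, with closure $\bar e$.
\begin{enumerate}[label=(\roman*)]
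\item If $v\in e\cap V$, then $\phi_v=g_e(\cdot,v)$ on $\bar e$. Every other $\phi_v$ is affine on $\bar e$, and is constant there if $e=(0,1]$.
\item If $v,v'\in e\cap V$, then $\norm{\phi_v-\phi_{v'}}_\infty\le\norm{v-v'}$. Moreover $\phi_v\ge0$, and $\norm{\phi_v}_\infty$ is at most the distance from $v$ to the nearest exit of $e$.
\end{enumerate}
\end{lem}
\begin{proof}
On $e\cap V_J$, equation \eqref{eq:green} prescribes the second differences of $\phi_v$ along $e$. When $e=(0,1]$, it also prescribes the slope at $1$. If $v\in e$, then $\phi_v$ vanishes at the exits, since the walk does not return. Solving these one-dimensional equations for every large $J$ gives (i).

For $v\in e$ and $u\in V_J$, the strong Markov property gives $\phi_v(u)=\E\,g_e(Y,v)$. Here $Y$ is the first point of $e$ visited from $u$, and the integrand is zero if there is no such point. The function $g_e$ is nonnegative, is 1-Lipschitz in $v$, and vanishes when $v$ is an exit. This proves the bounds in (ii) on $V$, and by continuity on $\x$.
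\end{proof}

In particular $0\le\phi_v\le1$. Since $\phi_v\in\mathcal M_{\ell(v)}$, it follows that $\norm{\phi_v}_\lip\le\sqrt d\,2^{\ell(v)}$. By the condition on the weights, $k\le1$ and the embedding is 1-Lipschitz. Set
\[
  U(v)=\QQ\phi_v-\PP\phi_v,\qquad U(0)=0 .
\]
Then $\MMD_k^2=\sum_vw_vU(v)^2$, and the witness is the uniformly convergent series $f=\sum_vw_vU(v)\phi_v$. The union of the spaces $\mathcal M_J$ is dense in $C(\x)$. By Lemma~\ref{lem:consistent}, $U\equiv0$ only if $\PP=\QQ$, so $k$ is characteristic.

Finally, let $\QQ_J$ be the law of $X\sim\QQ$ after it is rounded at random to a vertex of its cell in $V_J$, with the multilinear interpolation weights as probabilities. Thus $\QQ_Jg=\QQ g$ for $g\in\mathcal M_J$. Define $\PP_J$ in the same way. By \eqref{eq:feature}, the row vector $U$ equals $\frac h2\sum_{t\ge0}(\QQ_J-\PP_J)T_J^t$ on $V_J\setminus\{0\}$. This gives the balance equation
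\begin{equation}\label{eq:balance}
  U(v)=\tfrac h2\big(\QQ_J(v)-\PP_J(v)\big)+\sum_{u\in V_J}U(u)\,T_J(u,v)
\end{equation}
for $v\in V_J\setminus\{0\}$. The two sides have the same sum over $V_J$, so \eqref{eq:balance} holds at $v=0$ as well.

\subsection{Local minima of the Wire MMD}

\begin{proof}[Proof of Theorem~\ref{thm:wire}]
The properties of $k$ were shown above. Suppose that $\QQ\ne\PP$ and that no $r$-move decreases the MMD. By Proposition~\ref{prop:pointwise},
\begin{equation}\label{eq:min}
  f(y)\ge f(x)\qquad\text{whenever } x\in\supp\QQ,\ y\in\x,\ \norm{y-x}<r .
\end{equation}
We contradict this by moving with the walk if $U$ is positive somewhere, and along a single wire otherwise.

\paragraph{Case 1: $U(v_0)>0$ for some $v_0$}
Let $S=\{v\in V:U(v)>0\}$. Fix $j\ge\ell(v_0)$ with $(\sqrt d+1)2^{-j}<r$. By Lemma~\ref{lem:wires}(ii), $U$ is continuous along each wire. We can therefore fix a power of two $\delta<2^{-j}$ such that, for each $u$ in the finite set $S\cap V_j$, all dyadic points $u+te_{i(u)}\in\x$ with $\lvert t\rvert\le\delta$ lie on the wire of $u$ and belong to $S$.

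Take $J$ with $h\le\delta$. Draw $X\sim\QQ$, round it to $Y_0\in V_J$, and run the walk $(Y_t)$ on $V_J$. Let $\tau$ be its first time outside $S$, and let $\nu$ be its first time in $V_j$.

We first show that $\nu<\tau$ with probability bounded below independently of $J$. This is a form of the domination principle of potential theory \cite{kemeny}. For $v\in S\cap V_J$, dropping nonpositive terms in \eqref{eq:balance} gives
\[
  U(v)\le\tfrac h2\QQ_J(v)+\sum_{u\in S\cap V_J}U(u)\,T_J(u,v).
\]
Since $0\notin S$, the powers of the restriction of $T_J$ to $S$ tend to zero. Iterating the inequality therefore yields
\[
  U(v_0)\le\tfrac h2\,\E\,\#\{t<\tau:Y_t=v_0\}
  \le\Pr(Y\text{ visits }v_0\text{ before }\tau)\,\phi_{v_0}(v_0)
  \le\Pr(\nu<\tau),
\]
where the last step uses $v_0\in V_j$ and $\phi_{v_0}\le1$.

Define a stopping time $\tau'$ as follows. If $\tau\le\nu$, let $\tau'=\tau$. Otherwise, let $\tau'$ be the first time after $\nu$ at which the walk is at distance $\delta$ from $Y_\nu$. By the choice of $\delta$, all states before time $\tau'$ lie in $S$. Given $\nu<\tau$, the expected number of visits to $Y_\nu$ before $\tau'$, multiplied by $h/2$, is the Green's function of an interval. It equals $\delta/2$, or $\delta$ if $Y_\nu$ is a corner of the cube.

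Let $f_J=\sum_{v\in V_J\setminus\{0\}}w_vU(v)\phi_v$. Then $\E f_J(Y_0)=\E f_J(X)$, and $A_Jf_J(u)=w_uU(u)$ by \eqref{eq:green}. Optional stopping gives
\begin{equation}\label{eq:gain}
  \E f_J(X)-\E f_J(Y_{\tau'})
  =\tfrac h2\,\E\sum_{t<\tau'}w_{Y_t}U(Y_t)
  \ge U(v_0)\,\frac\delta2\,\min_{u\in S\cap V_j}w_uU(u).
\end{equation}
The right side is positive and does not depend on $J$.

It remains to check that this move is short. Fix a closed cell of $V_j$ containing $X$. It also contains $Y_0$. Before time $\nu$, the walk changes only coordinates of level greater than $j$, so it stays in that cell up to time $\nu$. Hence $\norm{Y_{\tau'}-X}\le\sqrt d\,2^{-j}+\delta<r$, and \eqref{eq:min} gives $f(Y_{\tau'})\ge f(X)$ almost surely. The left side of \eqref{eq:gain} is thus at most $2\norm{f-f_J}_\infty$, which tends to zero as $J\to\infty$. This is a contradiction.

\paragraph{Case 2: $U\le0$ everywhere}
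Among the wires on which $U$ is not identically zero, choose one, $e$, of least rank. Then $U$ vanishes at the exits of $e$. By Lemma~\ref{lem:wires}(ii), $U$ extends from $\bar e\cap V$ to a continuous function on $\bar e$. Let $a<b$ be the ends of a component of $\{U<0\}$ in $\bar e$. Then $U(a)=0$. Also $U(b)=0$, unless possibly $e=(0,1]$ and $b=1$.

We claim that each $z\in\{a,b\}$ with $U(z)=0$ lies in $\supp\QQ$. If not, there is a ball $B$ about $z$ on which $\QQ_J$ vanishes for all large $J$. Since $U\le0$, equation \eqref{eq:balance} gives
\begin{equation}\label{eq:sub}
  U(v)\le\sum_{u\in e\cap V_J}U(u)\,T_J(u,v)\qquad\text{for } v\in\bar e\cap V_J\cap B .
\end{equation}
Suppose that $z$ is dyadic. By \eqref{eq:sub}, a zero of $U$ at such a point $v$ forces zeros at its neighbors in $e\cap V_J$. Starting from $z$ and letting $J\to\infty$, we find that $U$ vanishes near $z$ in $\bar e$. Suppose instead that $z$ is not dyadic, so that it is interior to $e$. Near $z$, \eqref{eq:sub} reads $U(v)\le\frac12(U(v-h)+U(v+h))$ for all large $J$. Thus $U$ is convex near $z$. It has a maximum at $z$, so again it vanishes near $z$. Both conclusions contradict $U<0$ on $(a,b)$, and the claim follows.

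By Lemma~\ref{lem:wires}(i), the witness on $\bar e$ is
\[
  f(t)=\text{(an affine function of $t$)}+\sum_{v\in e\cap V}w_vU(v)\,g_e(t,v).
\]
Each $g_e(\cdot,v)$ is concave, with a kink at $v$ when $v$ is interior. So $f$ is convex on $\bar e$, and is not affine on $[a,b]$.

If $U(b)=0$, then $a$ and $b$ both lie in $\supp\QQ$. By \eqref{eq:min}, both are local minima of the convex function $f$ on $\bar e$. This makes $f$ constant on $[a,b]$, a contradiction.

If $U(b)<0$, then $e=(0,1]$ and $b=1$, and the affine term is constant. Every term of the sum is nonincreasing in $t$, and the term $v=1$ is strictly decreasing. So $f$ is strictly decreasing on $\bar e$, which contradicts \eqref{eq:min} at $a\in\supp\QQ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Let $G(\PP,\QQ)$ be the supremum of $\MMD_k(\PP,\QQ)-\MMD_k(\PP,\QQ')$ over $r$-moves $\QQ'$ of $\QQ$. We check that $G$ is weakly lower semicontinuous. Let $\QQ_n\to\QQ$ weakly, and let $\QQ'$ be an $r$-move of $\QQ$. Choose $X_n\sim\QQ_n$, $X\sim\QQ$ and $X'\sim\QQ'$ with $X_n\to X$ and $\norm{X'-X}\le r$ almost surely. The projection of $X_n+X'-X$ onto $\x$ is within $r$ of $X_n$ and converges to $X'$. Since $\MMD_k$ is weakly continuous, lower semicontinuity follows.

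By Theorem~\ref{thm:wire}, $G$ is positive on the compact set of pairs with $\MMD_k\ge\varepsilon$. It is therefore greater than some $2\delta>0$ there. Given $\QQ$ with $N$ particles, take an $r$-move $\QQ'$ that gains $2\delta$. Let each particle independently draw a destination from its conditional law under the coupling. The resulting empirical measure $\QQ''$ has mean $\QQ'$, and $k\le1$ gives $\E\MMD_k^2(\QQ',\QQ'')\le1/N\le\delta^2$. Some realization of $\QQ''$ therefore gains at least $\delta$.
\end{proof}

\subsection{Properties of the envelope loss}

The objective in \eqref{eq:env} is jointly convex in $(\QQ,\MM)$. Hence $\Env(\PP,\cdot)$ is convex under mixtures. It is also $\gamma$-Lipschitz with respect to $\W$.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The maximum in \eqref{eq:env} is the supremum of $c\,\W(\QQ,\MM)+\MM f-\PP f$ over the stated convex set of pairs $(c,f)$. This expression is linear and continuous in $(c,f)$. It is convex and continuous in $\MM$, which ranges over a compact convex set. By Sion's minimax theorem we may minimize over $\MM$ first. That minimum sends each $x$ to a minimizer of $f(z)+c\norm{x-z}$, and has value $\QQ f^c-\PP f$.
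\end{proof}

The next lemma turns a saving in transport cost into a decrease of the loss.

\begin{lem}\label{lem:trade}
Let $L\in(0,\Delta]$ and $t\in[0,1]$. If $\gamma\W(\QQ',\MM)\le(1-t)L$ and $\D_\f(\PP,\MM)\le L$, then
\[
  \Env(\PP,\QQ')\le L-\frac{tL^2}{(1+\gamma)\Delta}.
\]
\end{lem}
\begin{proof}
Let $s=tL/(L+\gamma\Delta)$ and $\MM'=(1-s)\MM+s\PP$. Then $\D_\f(\PP,\MM')\le(1-s)L$. Since $\W(\MM,\MM')\le s\Delta$, we also have $\gamma\W(\QQ',\MM')\le(1-t)L+\gamma s\Delta=(1-s)L$. Finally, $L\le\Delta$ gives $s\ge tL/((1+\gamma)\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $L=\Env(\PP,\QQ)$, let $\MM$ attain the minimum in \eqref{eq:env}, and let $(X,Z)$ be an optimal coupling of $\QQ$ and $\MM$.

(i) Using $\QQ$ as the intermediate measure gives the first inequality. In particular $L\le\Delta$. For the second, $\D_\f(\PP,\QQ)\le\D_\f(\PP,\MM)+\W(\MM,\QQ)\le L+L/\gamma$.

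(ii) Draw $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$, and use the empirical measure of the $Z_i$ as the intermediate measure for $\hat\QQ_n$. The average of the $\norm{X_i-Z_i}$ has mean $\W(\QQ,\MM)$ and standard deviation at most $\Delta/(2\sqrt n)$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:bias}
  L\le\E\Env(\PP,\hat\QQ_n)\le L+\rho_n+\frac{\gamma\Delta}{2\sqrt n}.
\end{equation}
Changing one $X_i$ changes $\Env(\PP,\hat\QQ_n)$ by at most $\gamma\Delta/n$. By the Efron--Stein inequality, its standard deviation is at most $\gamma\Delta/(2\sqrt n)$. Replacing $\PP$ by $\hat\PP_n$ changes it by at most $\D_\f(\PP,\hat\PP_n)$, whose mean is at most $\rho_n$. Adding the three errors proves (ii).

(iii) We may assume $L>0$. Let $t=r/\Delta$, and let $\QQ'$ be the law of $(1-t)X+tZ$. This is an $r$-move, and $\gamma\W(\QQ',\MM)\le(1-t)L$. Now apply Lemma~\ref{lem:trade}.

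Each such move increases $1/\Env$ by at least $r/((1+\gamma)\Delta^2)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $b_0(x)=\min_i\norm{x-e_i}$. For $1\le i\le d$, let $b_i(x)$ be $\frac12-\norm{x-e_i}$ clipped to $[0,\frac14]$. The functions $b_1,\dots,b_d$ are 1-Lipschitz with disjoint supports, so together they form a 1-Lipschitz map into $\R^d$. Hence $k_d(x,y)=\frac12\sum_{i=0}^db_i(x)b_i(y)$ has a 1-Lipschitz embedding.

Take $d=4n$, and let $\PP$ be uniform on $e_1,\dots,e_d$. Some realization $\QQ_0$ of $\hat\PP_n$ has $\D_d(\PP,\QQ_0)\le A/\sqrt n$. Let $I$ be its support, so that $\lvert I\rvert\le n$. Let $\QQ_1,\QQ_2,\dots$ be successive $r$-moves as in the hypothesis. The loss does not increase and $\PP b_0=0$, so $\QQ_tb_0\le\sqrt2A/\sqrt n$ for all $t$.

Let $\psi(x)$ be $2-8\dist(x,I)$ clipped to $[0,1]$. If $\norm{x-y}\le r$ and $\psi(x)\ne\psi(y)$, then $\frac1{16}\le\dist(x,I)\le\frac5{16}$, and so $b_0(x)\ge\frac1{16}$. Markov's inequality gives
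\[
  \lvert\QQ_{t+1}\psi-\QQ_t\psi\rvert\le8r\cdot16\sqrt2A/\sqrt n .
\]
Since $\QQ_0\psi=1$, we have $\QQ_t\psi\ge\frac12$ for all $t\le T:=\lfloor\sqrt n/(400Ar)\rfloor$.

The function $b=\sum_{e_i\in I}b_i$ satisfies $b\ge\psi/4$ and $\PP b\le\frac1{16}$, and its RKHS norm is at most $\sqrt{2n}$. For $t\le T$ it follows that $\D_d(\PP,\QQ_t)\ge\MMD_{k_d}(\PP,\QQ_t)\ge1/(23\sqrt n)$. Summing the decreases gives
\[
  A/\sqrt n\ \ge\ c\,r\,T\,(23\sqrt n)^{-\theta}.
\]
As $n\to\infty$, the right side has order $n^{(1-\theta)/2}$. Hence $\theta\ge2$.
\end{proof}

\subsection{Training and its computational cost}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Here $\gamma=1$ and $\Delta=\sqrt d$. Assume $\varepsilon\le1$. Put $\eta=\varepsilon/18$, $r=\eta/d$ and $\kappa=r/(4d^{3/2})$. The algorithm maintains $N$ particles, started anywhere. In each round, a particle $x$ may divide its mass among $x$ and the projections onto $\x$ of the $2d$ points $x\pm re_l$. The algorithm chooses these divisions to minimize the loss approximately, and then draws $N$ new particles from the result.

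We first bound the best possible decrease. Let $L$, $\MM$ and $(X,Z)$ be as in the proof of Theorem~\ref{thm:env}. If $s=\norm{X-Z}\ge\eta$, then one of the $2d$ candidates $Y$ satisfies
\[
  \norm{Y-Z}\le\big(s^2-2rs/\sqrt d+r^2\big)^{1/2}\le s-\frac r{\sqrt d}+\frac{r^2}{2s}\le s-\frac{r}{2\sqrt d},
\]
because projection does not increase the distance to $Z$. Move to $Y$ in this case, and stay put otherwise. Writing $W=\W(\QQ,\MM)\le L$, the event $s\ge\eta$ has probability at least $(W-\eta)_+/\sqrt d$. So the new distribution $\QQ'$ has
\[
  \W(\QQ',\MM)\le W-\frac r{2d}(W-\eta)_+\le L-\frac r{2d}(L-\eta)_+ .
\]
By Lemma~\ref{lem:trade}, $\Env(\PP,\QQ')\le L-\kappa(L-\eta)_+^2$.

As a function of the divisions, the loss is convex on a product of simplices, with a polynomially bounded Lipschitz constant. Such a function can be minimized to expected error $\xi$, in time polynomial in the dimension and $1/\xi$, from any oracle that is uniformly within a suitable inverse polynomial of it \cite{belloni}. Take $\xi=\kappa\eta^2/4$. By \eqref{eq:bias}, a polynomially large $N$ makes the expected cost of resampling at most $\xi$ as well. By Jensen's inequality, the expected loss $m_t$ after $t$ rounds satisfies
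\[
  m_{t+1}\le m_t-\kappa(m_t-\eta)_+^2+\kappa\eta^2/2 .
\]
Thus $m_t$ falls by at least $\kappa\eta^2/2$ whenever $m_t\ge2\eta$, and never rises by more than $\eta$. After $\lceil2\sqrt d/(\kappa\eta^2)\rceil$ rounds we have $m_t\le3\eta$. Theorem~\ref{thm:env}(i) then gives $\E\D_\f\le6\eta=\varepsilon/3$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
One-way functions yield a signature scheme with the following guarantee \cite{rompel}. No polynomial-time algorithm, given the public key and signatures of messages of its choice, produces a valid signature of a new message with non-negligible probability. As usual, we take signing to be stateless and always valid, and verification to be deterministic. Assuming \ref{as:est} and \ref{as:train}, we construct a forger for security parameter $m$.

\paragraph{The target}
Fix the keys. Write verification of $m$-bit messages as a circuit of NAND gates, with $d=\mathrm{poly}(m)$ inputs and gates in total. Let $\PP$ be the law of the vector of all input and gate values, when the circuit is run on a uniformly random message and its signature. One signing query gives one sample from $\PP$.

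For a gate with inputs $a,b$ and output $c$, the polynomial $ab+(3-2a-2b)(1-c)$ vanishes on consistent Boolean values and is at least $1$ on the others. Add these polynomials over all gates, add $1-x_{\mathrm{out}}$, and replace any square $x_i^2$ by $x_i$. The result $q$ is a multilinear quadratic, and the absolute values of its coefficients sum to some $B=O(d)$. It vanishes on accepting computations, and is at least $1$ on the rest of $\{0,1\}^d$. In particular $\PP q=0$.

Run the trainer with $\varepsilon=1/(2B)$. When it succeeds, its output satisfies $\QQ q\le\frac12$. Draw $X\sim\QQ$, and independently round each coordinate to $1$ with probability $X_i$ and to $0$ otherwise. By multilinearity, this preserves the mean of $q$. With any valid oracle, we therefore obtain an accepting computation with probability at least $\frac23\cdot\frac12=\frac13$.

\paragraph{The oracle}
Suppose that the trainer makes at most $T$ queries and needs tolerance $\tau$. Put $\tau'=\tau/(60T)$. For each new query $\QQ$, draw a fresh shift $s$ uniformly from $\{0,\tau',\dots,\tau-\tau'\}$. Repeated queries receive their earlier answers.

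In the \emph{ideal run}, the answer is the point of $s+\tau\mathbb Z$ nearest to $\D(\PP,\QQ)$. We may think of the shifts for all possible queries as drawn in advance, so this is a valid oracle for \ref{as:train}.

In the \emph{real run}, the forger rounds an estimate of $\D(\PP,\QQ)$ instead. It obtains the estimate from \ref{as:est}, taking a median of repetitions so that the error exceeds $\tau'$ with probability at most $1/(20T)$. The real run takes polynomial time and uses polynomially many signatures.

Couple the two runs by using the same shifts, the same coins for the trainer, and the same coins for the final draw and rounding. In the ideal run, each new query is independent of its own shift. At most three of the $60T$ shifts put a rounding boundary within $\tau'$ of $\D(\PP,\QQ)$. For any other shift, an accurate estimate rounds to the ideal answer. So the runs differ with probability at most $T\big(\frac3{60T}+\frac1{20T}\big)=\frac1{10}$.

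\paragraph{The forgery}
Draw in advance the polynomially long list of random messages that the forger may submit for signing. Given the keys, the ideal run is independent of this list. The message in its output thus appears on the list with probability at most $\mathrm{poly}(m)2^{-m}$. Consequently the real run outputs a valid signature of a new message with probability at least $\frac13-\frac1{10}-\mathrm{poly}(m)2^{-m}$. This contradicts the security of the scheme.
\end{proof}

\end{document}
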